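\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{openquestion}[theorem]{Open Question}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title{Changing the exponent of weight decay makes loss functions Morse}
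\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weight decay can fail to make the loss of a neural network a Morse function. We show that this failure disappears when the exponent $2$ is moved. Let $L$ be the loss of a network built from the usual operations, with any architecture and any data set, and let $\eps>0$. If $L$ is smooth, then $L+\eps\sum_i(1+\alpha_i^2)^{p/2}$ is Morse for all but finitely many $p>1$. If $p>1$ is transcendental, then this function has finitely many critical points even when $L$ is not smooth, with no exceptional data sets and no exceptional values of $\eps$. For deep ReLU networks with an $\ell^p$ penalty, we prove that for all but finitely many $p\in(1,2)$ every critical point satisfies a linear error bound, which is the nonsmooth form of nondegeneracy. The proofs use functional transcendence in place of transversality.
\end{abstract}

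\maketitle

\section{Introduction}
\label{s:intro}

A neural network with parameters $\alpha\in\bR^d$ is usually trained by running a gradient method on a function
\begin{align}
L(\alpha)+\eps R(\alpha),
\end{align}
where $L$ is the loss and $R$ is a regularizer. The loss alone tends to have large and degenerate critical loci. Bottman--Cooper--Lerario \cite{BCL} asked which regularizers remove them.

Their results leave a gap between what is provable and what is used. The generalized L2 regularizer $\sum_i\eps_i\alpha_i^2$ makes every smooth loss Morse, but it needs one generic hyperparameter per weight and it destroys the symmetry between neurons. Weight decay $\eps\|\alpha\|^2$ has neither drawback, but it fails for linear networks because they have rotational symmetries. Attention has the same problem: rotating the queries and keys of a standard head by the same matrix changes neither $L$ nor $\|\alpha\|$.

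In this paper we close the gap by varying one number, the exponent. The resulting regularizers are convex, treat all weights alike, and can be taken arbitrarily close to weight decay on any bounded set. They require no assumption on width, depth or data.

\subsection{Morse functions and transcendence}

A function is \emph{Morse} if its Hessian is nonsingular at every critical point. The standard way to produce such functions is Sard's theorem, applied to a family of perturbations that moves the gradient in every direction. A single exponent cannot do this.

Our substitute is the Ax--Schanuel theorem. A failure of any of our results would produce an arc of critical points, along which we compare the functions $\alpha_i$ and $|\alpha_i|^p$ with the functions computed by the network. Ax--Schanuel says that there are few algebraic relations among these. This gives many derivations of the field that they generate, and those derivations play the role of the missing perturbations.

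\subsection{Prior work}

Cooper \cite{cooper1,cooper2} showed that unregularized losses of overparameterized networks have positive-dimensional critical loci. Mehta--Chen--Tang--Hauenstein \cite{MCTH} introduced the generalized L2 regularizer for linear networks. In \cite{BCL} their result was extended to all smooth losses by means of a theorem of Lerario \cite{lerario}. For nonsmooth semialgebraic functions, Drusvyatskiy--Ioffe--Lewis \cite{DIL} obtained finiteness and stability of critical points after a generic linear tilt. Each of these perturbations uses $d$ generic numbers.

For weight decay itself, Chen--Jiang--Wang \cite{CJW} proved error bounds for deep linear networks, relative to a critical set that need not be discrete. Penalties $\sum_i|\alpha_i|^p$ go back to Frank--Friedman \cite{FF}. Outmezguine--Levi \cite{OL} trained residual networks and transformers with them, and in their experiments found the best generalization for $1<p<2$.

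Our main tool comes from Ax \cite{ax}. His theorem was recently combined with o-minimality to exclude arcs of critical points of Gaussian mixtures. See Am\'endola--Rodriguez \cite{AR} and Okuno \cite{okuno}, who credits the approach to Wang. Marcotte--Bruna \cite{MB} used Ax's theorem to study interpolation by attention networks. Derivations compatible with the exponential are a standard device in exponential algebra \cite{kirby}, and Schanuel properties of generic powers were proved by Bays--Kirby--Wilkie \cite{BKW}. What we add is a way to apply these ideas to arbitrarily nested networks, to their kinks, and to second-order information.

\section{Results}
\label{s:results}

We study the \emph{smoothed Lp regularizer} and the \emph{standard Lp regularizer}
\begin{align}
R_p(\alpha)\coloneqq\sum_{i=1}^d(1+\alpha_i^2)^{p/2},
\qquad
B_p(\alpha)\coloneqq\frac1p\sum_{i=1}^d|\alpha_i|^p,
\qquad p>1.
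\end{align}
At $p=2$ both are weight decay, up to an additive constant or a factor. The losses that we allow are the \emph{network functions} of Definition \ref{def:network}. They include the square and cross-entropy losses of feedforward, convolutional, residual, recurrent and attention networks, with normalization layers, and with activations such as ReLU, tanh, sigmoid, softplus, SiLU and GELU.

In \S\ref{s:finite} we prove that one explicit exponent, for instance $p=\pi/2$, makes the critical locus finite in all of these cases at once.

\medskip
\noindent{\bf Theorem \ref{thm:finite}.}
{\it If $p>1$ is transcendental, then $L+\eps R_p$ and $L+\eps B_p$ have finitely many critical points, for every network function $L$ and every $\eps>0$. For a fixed architecture and sample size, all but finitely many $p>1$ have this property simultaneously for all data sets and all $\eps>0$.}
\medskip

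In \S\ref{s:morse} we establish the Morse property.

\medskip
\noindent{\bf Theorem \ref{thm:morse}(a).}
{\it Let $L$ be a $\cC^2$ network function and let $\eps>0$. Then $L+\eps R_p$ is Morse for all but finitely many $p>1$. In particular, it is Morse for every $p\neq2$ sufficiently close to $2$.}
\medskip

Open Question 5.2 of \cite{BCL} concerns the set $Q_s$ of smooth functions that weight decay makes Morse for all but finitely many values of the decay parameter. Part (c) of the same theorem shows that $L+\eps R_p\in Q_s$ for every smooth network function $L$ on $\bR^d$, every $\eps>0$ and every transcendental $p>1$.

Critical points of ReLU networks often lie on kinks, where there is no Hessian. In \S\ref{s:relu} we prove that they are nondegenerate as well, in the sense that subgradients grow at least linearly away from them.

\medskip
\noindent{\bf Theorem \ref{thm:relu}.}
{\it Let $L$ be a network function with algebraic kinks, such as the square or cross-entropy loss of a deep ReLU network, and let $\eps>0$. For all but finitely many $p\in(1,2)$, every critical point of $L+\eps B_p$ satisfies a linear error bound.}
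\medskip

The three theorems rest on a common analysis of arcs, given in \S\ref{s:arcs}. In \S\ref{s:training} we deduce consequences for training. The appendix proves the form of the Ax--Schanuel theorem that we need.

\section{Basics}
\label{s:basics}

\subsection{Notation}

\subsubsection{Network functions}

Put $\Phi(x)\coloneqq\int_0^xe^{-\tau^2}\dd\tau$.

\begin{definition}
\label{def:network}
A \emph{circuit} is a finite sequence of nodes. Each node is a coordinate $\alpha_i$, a real constant, or the result of applying to earlier nodes one of the gates
\begin{align}
x+y,\quad xy,\quad 1/x,\quad \sqrt x,\quad \max(x,y),\quad e^x,\quad \log(1+e^x),\quad \Phi(x).
\end{align}
Its domain is the open subset of $\bR^d$ where the arguments of $1/x$ are nonzero and those of $\sqrt x$ are positive. A \emph{network function} is the function computed by the last node of a given circuit.

The last three gates are \emph{transcendental}. A network function has \emph{algebraic kinks} if no $\max$ gate depends on a transcendental gate. An \emph{architecture} is a circuit whose constants are left unspecified.
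\end{definition}

The data enter a loss through the constants, so an architecture in this sense fixes the network and the number of samples. Softmax, pooling, layer and batch normalization, and the activations listed in \S\ref{s:results} are all compositions of these gates. So is cross entropy, because $\log(e^x+e^y)=x+\log(1+e^{y-x})$.

\subsubsection{Critical points}

A \emph{branch} $L_b$ of $L$ is obtained by replacing each $\max$ gate with one of its two arguments. It is \emph{active} at $\alpha$ if each chosen argument attains the maximum there. In that case $L_b$ is analytic near $\alpha$ and $L_b(\alpha)=L(\alpha)$. A branch that is active at a point sufficiently near $\alpha$ is active at $\alpha$. Define
\begin{align}
\cD L(\alpha)\coloneqq\operatorname{conv}\{\nabla L_b(\alpha)\mid L_b\text{ is active at }\alpha\}.
\end{align}
This set contains the Clarke subdifferential \cite[Proposition 4.3.1]{scholtes}. It also contains the output of backpropagation, however ties are broken.

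\begin{definition}
Let $R$ be $\cC^1$. A point $\alpha$ is a \emph{critical point} of $L+R$ if $0\in\cD L(\alpha)+\nabla R(\alpha)$. It satisfies a \emph{linear error bound} if there is $c>0$ such that
\begin{align}
\label{eq:EB}
\|g+\nabla R(\beta)\|\geq c\|\beta-\alpha\|
\qquad\text{for all $\beta$ near $\alpha$ and all $g\in\cD L(\beta)$.}
\end{align}
\end{definition}

If there are no $\max$ gates and $R$ is $\cC^2$, then \eqref{eq:EB} holds exactly when the Hessian at $\alpha$ is nonsingular. When we call a $\cC^2$ function Morse, we refer to its critical points in the ordinary sense.

\subsection{Background on o-minimality}

\emph{Definable} will mean definable with parameters in $(\bR,+,\cdot,\exp,\Phi)$. This structure is o-minimal \cite{wilkie}. Network functions are definable jointly in $\alpha$ and their constants, and $R_p,B_p$ are definable jointly in $\alpha$ and $p$. We use the following facts \cite{vdD}.
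\begin{itemize}
\item A definable subset of $\bR$ is finite or contains an interval. Every infinite definable set contains an injective definable arc.
\item In a definable family of nonempty sets, one can choose a point of each set definably.
\item In a definable family of sets, the finite members have uniformly bounded size.
\end{itemize}

Let $\cH$ be the field of germs at $t=0^+$ of definable functions of one variable. It is real closed, and $D\coloneqq\dd/\dd t$ is a derivation of $\cH$ with field of constants $\bR$. An \emph{arc} is a point of $\cH^d$. Along an arc, any definable condition either holds for all small $t$ or fails for all small $t$. For example, it makes sense to say that a branch is active along an arc.

\subsection{Background on derivations}

Unless we say otherwise, a \emph{derivation} is an $\bR$-linear derivation $\partial\colon\cH\to\cH$. It need not be a multiple of $D$. Derivations are the $\cH$-linear functionals on the space $\Omega$ of K\"ahler differentials of $\cH$ over $\bR$, through $\dd x(\partial)=\partial x$.

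Let $\bR\subset K\subset\cH$ be a subfield and let $x\in\cH^m$. As $\partial$ runs over the derivations that kill $K$, the vectors $\partial x$ form a space of dimension $\trdeg_KK(x)$. In particular, an element is algebraic over $K$ exactly when all these derivations kill it.

For $y,z\in\cH$, the forms
\begin{align}
\eta(y)\coloneqq\frac{\dd(e^y)}{e^y}-\dd y,
\qquad
\theta(z)\coloneqq\dd(\Phi(z))-e^{-z^2}\dd z
\end{align}
measure the failure of a derivation to obey the chain rule. Both vanish on $D$, and both are zero for constant arguments. The map $\eta$ is $\bQ$-linear and $\theta$ is odd. The next statement is proved in the appendix. Its exponential part is due to Ax.

\begin{proposition}
\label{prop:AS}
For every $\bQ$-linear map $\phi\colon\cH\to\cH$ that vanishes on $\bR$, there is a derivation $\partial$ with $\eta(y)(\partial)=\phi(y)$ and $\theta(y)(\partial)=0$ for all $y\in\cH$.
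\end{proposition}

\section{Power regularizers along an arc}
\label{s:arcs}

Throughout this section we fix an arc $\alpha\in\cH^d$.

\subsection{The network field}

We first collect everything that a network can compute from $\alpha$. Start with the algebraic closure $K$ of $\bR(\alpha)$ in $\cH$ and with the $\bQ$-vector space $Y=\bR$. A \emph{chain} is a finite sequence of steps of the following types.
\begin{enumerate}
\item[(i)] Choose $y\in K\setminus Y$. Adjoin $y$ to $Y$ and $e^y$ to $K$.
\item[(ii)] Choose $y\in\cH\setminus Y$ with $e^y$ algebraic over $\bR(e^Y)$. Adjoin $y$ to $Y$ and to $K$.
\item[(iii)] Choose $z\in K$ with $z>0$, $z^2\in Y$ and $\Phi(z)\notin K$. Adjoin $\Phi(z)$ to $K$.
\end{enumerate}
After each step we replace $K$ by its algebraic closure in $\cH$. We always have $Y\cup e^Y\subset K$.

Two chains can be concatenated, omitting the steps that become redundant. Hence the union $\cN$ of all the resulting fields $K$ is a field, which we call the \emph{network field} of $\alpha$. It is algebraically closed in $\cH$ and closed under $\exp$ and $\Phi$. If $\alpha$ is constant, then $\cN=\bR$. Put $\cE\coloneqq\bR(e^y\mid y\in\cN)$. By construction,
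\begin{align}
\label{eq:logs}
e^y\text{ algebraic over }\cE\quad\Longrightarrow\quad y\in\cN.
\end{align}
In particular, $\cN$ is closed under $\log(1+e^x)$. Thus if $h$ is a network function without $\max$ gates that is defined at $\alpha$, then $h$ and all its partial derivatives take values in $\cN$ at $\alpha$.

Call a derivation \emph{admissible} if $\eta(y)$ and $\theta(y)$ vanish on it for all $y\in\cN$. The admissible derivations form an $\cH$-vector space containing $D$. By induction over gates and over chains respectively, they have the following properties.
\begin{itemize}
\item They satisfy $\partial(h(\alpha))=\langle\nabla h(\alpha),\partial\alpha\rangle$ for every $h$ as above.
\item If one of them kills $\alpha$, then it kills $\cN$.
\end{itemize}

The next lemma expresses the fact that a network cannot take logarithms of its weights.

\begin{lemma}
\label{lem:dim}
The space $T\coloneqq\{\partial\alpha\mid\partial\text{ admissible}\}$ has dimension at most $k\coloneqq\trdeg_\cE\cE(\alpha)$.
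\end{lemma}

\begin{proof}
Choose a chain, ending in $(K,Y)$, such that $\alpha$ already has transcendence degree $k$ over $\bR(e^Y)$. Suppose it has $n_1,n_2,n_3$ steps of the three types. Only steps of type (i) can increase the transcendence degree of $\bR(e^Y)$. Moreover, $K$ is algebraic over the field generated by $\bR(e^Y,\alpha)$ and $n_2+n_3$ further elements. Hence the $\cH$-span of $\dd K$ in $\Omega$ has dimension
\[
\trdeg_\bR K\leq k+n_1+n_2+n_3.
\]
Each step contributes a form $\eta(y)$ or $\theta(z)$ to this span. The elements $y$ are $\bQ$-linearly independent modulo $\bR$, and the elements $z$ are distinct, positive and nonconstant. By Theorem \ref{thm:AS}, these $n_1+n_2+n_3$ forms are linearly independent. They all vanish on admissible derivations. So the restrictions of admissible derivations to $K$ form a space of dimension at most $k$.
\end{proof}

\subsection{Deforming the powers}

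Fix positive elements $u_1,\ldots,u_m\in\bR[\alpha]$ such that $\alpha$ is algebraic over $\bR(u)$. Fix also $s\in\cH$ that is not an algebraic number. Thus $s$ is either nonconstant or a transcendental real number. The two cases of interest are
\begin{align}
\label{eq:cases}
\begin{array}{lll}
R_p: & u_i=1+\alpha_i^2, & s=p/2,\\[2pt]
B_p: & u_i=|\alpha_i|=\pm\alpha_i\ \text{ for the nonzero germs }\alpha_i, & s=p.
\end{array}
\end{align}
Put $l_i\coloneqq\log u_i$ and $v_i\coloneqq u_i^s=e^{sl_i}$. The failure of the power rule is measured by the forms
\begin{align}
\label{eq:omega}
\omega_i\coloneqq\frac{\dd v_i}{v_i}-s\frac{\dd u_i}{u_i}
=\eta(sl_i)-s\,\eta(l_i)+l_i\,\dd s.
\end{align}
We now construct derivations that respect the network and violate the power rule in a prescribed way.

\begin{lemma}
\label{lem:deform}
Let $\psi\colon\cH\to\cH$ be $\bQ$-linear. If $s\in\cN$, assume that $\psi$ vanishes on $\cN$. Then there is an admissible $\partial$ with
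\begin{align}
\label{eq:deform}
\omega_i(\partial)=\psi(l_i)+l_i\,\partial s\qquad\text{for all }i.
\end{align}
We may also prescribe the value of $\partial$ on one nonconstant germ.
\end{lemma}

\begin{proof}
All tensor products are over $\bQ$, and $\cH$ acts on the first factor. Consider the formula
\[
\Delta(c\otimes y)\coloneqq c\otimes sy-sc\otimes y.
\]

Let $M\subset\cH$ be a $\bQ$-subspace with $sM\subset M$. We claim that $\Delta$ is injective on $\cH\otimes(\cH/M)$. Indeed, if $V\subset\cH/M$ is finite-dimensional, then $\Delta$ is given on $\cH\otimes V$ by a matrix $A_1-sA_0$, where $A_0,A_1$ are rational and $A_0$ has full column rank. Some maximal minor is therefore a nonzero rational polynomial in $s$, and this does not vanish.

If $s\in\cN$, we apply the claim with $M=\cN$. If $s\notin\cN$, then $s$ is transcendental over $\cN$, and we show that even the map $\Delta\colon\cH\otimes\cH\to\cH\otimes(\cH/\cN)$ is injective. By the claim for $M=\cN[s]$, its kernel lies in $\bigoplus_{j\geq0}\cH\otimes\cN s^j$. A nonzero element of top degree $j$ has an image with a nonzero component of degree $j+1$, so the kernel is zero.

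In both cases the functional $c\otimes y\mapsto c\,\psi(y)$ factors through $\Delta$. That is, there is a $\bQ$-linear map $\phi\colon\cH\to\cH$ that vanishes on $\cN$ and satisfies $\phi(sy)-s\phi(y)=\psi(y)$. The derivation given by Proposition \ref{prop:AS} is admissible, and it satisfies \eqref{eq:deform} by \eqref{eq:omega}. Adding a multiple of $D$ preserves both properties, which gives the last assertion.
\end{proof}

\subsection{The key input}

The critical point equation will often give a relation of the form
\begin{align}
\label{eq:star}
\sum_iv_i\frac{\dd u_i}{u_i}=\sum_ja_j\,\dd f_j
\qquad\text{with }a_j,f_j\in\cN.
\end{align}

\begin{lemma}
\label{lem:pos}
Assume \eqref{eq:star}. Let $\partial$ be an admissible derivation that kills $\alpha$, and put $\xi_i\coloneqq\omega_i(\partial)$. If some derivation $\partial'$ satisfies $\partial'u_i/u_i=\xi_i$ for all $i$, then $\xi=0$.
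\end{lemma}

\begin{proof}
The derivation $\partial$ kills $\cN$, so $\partial v_i=v_i\xi_i$. Expand \eqref{eq:star} in the differentials of a transcendence basis of $\cN$ over $\bR$. The coefficients of $\dd u_i/u_i$ and of the right side lie in $\cN$. Applying $\partial$ to each coefficient equation therefore gives $\sum_iv_i\xi_i\,\dd u_i/u_i=0$. Evaluating on $\partial'$ gives $\sum_iv_i\xi_i^2=0$. Since $\cH$ is ordered and $v_i>0$, we get $\xi=0$.
\end{proof}

\begin{proposition}
\label{prop:key}
Assume \eqref{eq:star}.
\begin{enumerate}
\item[(a)] If $s\in\cN$, then $\alpha$ is constant, and hence $\cN=\bR$.
\item[(b)] If $s$ is nonconstant, then $s$ is transcendental over $\cN(v_1,\ldots,v_m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $\alpha$ is nonconstant. Let $x\in\cN$ be $s$ if $s$ is nonconstant, and a nonconstant coordinate of $\alpha$ otherwise. Put $k=\trdeg_\cE\cE(\alpha)=\trdeg_\cE\cE(u)$. Choose derivations $\partial'_1,\ldots,\partial'_k$ that kill $\cE$, such that the vectors $\xi^j\coloneqq(\partial'_ju_i/u_i)_i$ are linearly independent.

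The maps $\psi_j(y)\coloneqq\partial'_j(e^y)/e^y$ are $\bQ$-linear and vanish on $\cN$. Lemma \ref{lem:deform} gives admissible derivations $\partial_j$ with $\partial_jx=0$, hence $\partial_js=0$, and with $\omega(\partial_j)=\xi^j$.

By Lemma \ref{lem:dim}, some nontrivial combination $c_0D+\sum_jc_j\partial_j$ kills $\alpha$. It then kills $x$, so $c_0=0$. Lemma \ref{lem:pos}, with $\partial'=\sum_jc_j\partial'_j$, now gives $\sum_jc_j\xi^j=0$. This is a contradiction.

\smallskip
(b) By (a), $s\notin\cN$. This time put $k=\trdeg_\bR\bR(\alpha)$, and choose any derivations $\partial'_1,\ldots,\partial'_k$ for which the vectors $\xi^j$ are linearly independent. Apply Lemma \ref{lem:deform} to the corresponding maps $\psi_j$ and to $\psi_0(y)\coloneqq-y$. We obtain admissible derivations with
\[
\partial_0s=1,\quad\omega(\partial_0)=0,
\qquad
\partial_js=0,\quad\omega(\partial_j)=\xi^j\quad(1\leq j\leq k).
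\]
The $k+1$ vectors $\partial_j\alpha$ lie in a space of dimension $k$, so a nontrivial combination $\sum_{j\geq0}c_j\partial_j$ kills $\alpha$. By Lemma \ref{lem:pos}, $c_1=\cdots=c_k=0$. Thus $\partial_0$ kills $\alpha$, and so it kills $\cN$. Since $\omega(\partial_0)=0$, it also kills every $v_i$. It does not kill $s$.
\end{proof}

\section{Regularizers with a transcendental exponent}
\label{s:finite}

In this section there is no restriction on the kinks.

\begin{theorem}
\label{thm:finite}
Let $R$ denote $R_p$ or $B_p$.
\begin{enumerate}
\item[(a)] If $p>1$ is transcendental, then $L+\eps R$ has finitely many critical points for every network function $L$ and every $\eps>0$.
\item[(b)] For each architecture there are an integer $N$ and a finite set $P$ of algebraic numbers such that $L+\eps R$ has at most $N$ critical points for every $p\in(1,\infty)\setminus P$, every choice of the constants, and every $\eps>0$.
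\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (a) fails. Then there is a nonconstant arc $\alpha$ of critical points. Use the notation \eqref{eq:cases}, so that $s$ is a transcendental real number and $\eps R(\alpha)=c\sum_iv_i$ for a real number $c>0$.

\medskip
\noindent{\bf Step 1:} {\it We have $\sum_iv_i\,\omega_i(\partial)=0$ for every admissible $\partial$.}
\medskip

\noindent
Every active branch satisfies $\langle\nabla L_b(\alpha),\partial\alpha\rangle=\partial(L_b(\alpha))=\partial(L(\alpha))$. The vector $-\eps\nabla R(\alpha)$ is a convex combination of these gradients, with coefficients in $\cH$. Hence
\begin{align}
\label{eq:crit}
\partial(L(\alpha))+cs\sum_iv_i\frac{\partial u_i}{u_i}=0.
\end{align}
Taking $\partial=D$ shows that $L(\alpha)+c\sum_iv_i$ is constant. Therefore $\partial(L(\alpha))+c\sum_i\partial v_i=0$ for every derivation. Subtracting \eqref{eq:crit} gives the claim.

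\medskip
\noindent{\bf Step 2:} {\it Each $v_i$ is algebraic over $\cE$.}
\medskip

\noindent
By Step 1 and Lemma \ref{lem:deform}, $\sum_iv_i\psi(l_i)=0$ for every $\bQ$-linear $\psi$ that vanishes on $\cN$. Equivalently,
\begin{align}
\label{eq:tensor}
\sum_iv_i\otimes l_i=0\qquad\text{in }\cH\otimes_\bQ(\cH/\cN).
\end{align}
Let $\partial'$ be a derivation that kills $\cE$. The $\bQ$-bilinear map $(x,y)\mapsto\partial'x\cdot\partial'(e^{sy})/e^{sy}$ vanishes for $y\in\cN$. Applying it to \eqref{eq:tensor} gives $\sum_i(\partial'v_i)^2/v_i=0$. So $\partial'v_i=0$ for all $i$, as required.

\medskip
\noindent{\bf Step 3:} {\it We conclude.}
\medskip

\noindent
By Step 2 and \eqref{eq:logs}, $sl_i\in\cN$. Hence $l_i\in\cN$ and $u_i\in\cE$, so $\alpha$ is algebraic over $\cE$. Lemma \ref{lem:dim} gives $T=0$. But $D\alpha$ is a nonzero element of $T$. This proves (a).

For (b), the critical sets form a definable family indexed by $p$, $\eps$ and the constants. Let $N$ bound the size of its finite members. The set of $p$ for which some member has more than $N$ points is definable. By (a) it consists of algebraic numbers, so it is finite.
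\end{proof}

Exceptional exponents do occur, and they depend on the architecture.

\begin{example}
Let $n\geq2$. Consider a linear network made of two parallel paths of length $n$, trained on the single point $(1,1)$:
\[
L=(\alpha_1\cdots\alpha_n+\beta_1\cdots\beta_n-1)^2.
\]
Let $0<\eps<2$. Every point with $\alpha_i=a>0$, $\beta_i=b>0$ and $a^n+b^n=1-\eps/2$ is critical for $L+\eps B_n$. So $n\in P$.
\null\hfill$\triangle$
\end{example}

The theorem also depends on the list of gates.

\begin{example}
If $\log x$ were a gate, then $L=-\frac12R_p^2$ would be a network function. For $d\geq2$ and $\eps>d$, the whole hypersurface $\{R_p=\eps\}$ is critical for $L+\eps R_p$. Thus Theorem \ref{thm:finite}(a) is false for general analytic definable functions.
\null\hfill$\triangle$
\end{example}

\section{The smoothed Lp regularizer}
\label{s:morse}

\begin{theorem}
\label{thm:morse}
Let $L$ be a network function of class $\cC^2$.
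\begin{enumerate}
\item[(a)] For every $\eps>0$, the function $L+\eps R_p$ is Morse for all but finitely many $p>1$.
\item[(b)] For all but finitely many $p>1$, the function $L+\eps R_p$ is Morse for all but finitely many $\eps>0$.
\item[(c)] For every $\eps>0$ and every transcendental $p>1$, the function $L+\eps R_p+\lambda\|\alpha\|^2$ is Morse for all but finitely many $\lambda\in\bR$.
\end{enumerate}
The number of exceptions is bounded in terms of the architecture. For an arbitrary network function, the same statements hold on the largest open set where it is $\cC^2$.
\end{theorem}

\begin{proof}
{\bf Step 1:} {\it We may assume that $L$ has no $\max$ gates.}
\medskip

\noindent
Suppose that $L$ is $\cC^2$ near $\alpha$. Each small ball about $\alpha$ is covered by the finitely many relatively closed sets $\{L=L_b\}$, with $L_b$ active at $\alpha$. Hence one branch agrees with $L$ on open sets accumulating at $\alpha$. That branch has the same gradient and Hessian as $L$ at $\alpha$. It therefore suffices to treat each branch on its own domain.

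\medskip
\noindent{\bf Step 2:} {\it Along an arc of critical points, the varying hyperparameter is transcendental over $\cN$.}
\medskip

\noindent
Suppose that (a) or (c) fails. The exceptional set is definable, so it contains an interval. We obtain germs $\alpha,s,\lambda$ such that $\alpha$ is a degenerate critical point of $L+\eps R_{2s}+\lambda\|\alpha\|^2$. In case (a), $s$ is nonconstant and $\lambda=0$. In case (c), $\lambda$ is nonconstant and $s$ is a transcendental real number. Let $x$ be the nonconstant one of $s$ and $\lambda$.

Write $g\coloneqq\nabla L(\alpha)\in\cN^d$, $u_i=1+\alpha_i^2$ and $v_i=u_i^s$. The critical point equation is
\begin{align}
\label{eq:smoothcrit}
g_i+2\lambda\alpha_i+2\eps s\,\alpha_iv_i/u_i=0.
\end{align}
It gives $\eps s\sum_iv_i\,\dd u_i/u_i=-\sum_i(g_i+2\lambda\alpha_i)\,\dd\alpha_i$. If $x\in\cN$, then $s,\lambda\in\cN$ and \eqref{eq:star} holds. Proposition \ref{prop:key}(a) then gives $\cN=\bR$, although $x$ is nonconstant. So $x\notin\cN$, and $x$ is transcendental over $\cN$.

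\medskip
\noindent{\bf Step 3:} {\it The Hessian is nonsingular along the arc.}
\medskip

\noindent
The Hessian is the sum of $\Hess L(\alpha)$, whose entries lie in $\cN$, and a diagonal matrix. If $\alpha_i=0$, the $i$-th diagonal entry is $2\lambda+2\eps s$. If $\alpha_i\neq0$, then by \eqref{eq:smoothcrit} it is
\[
2\lambda+\frac{2\eps sv_i}{u_i}\Bigl(1+2(s-1)\frac{\alpha_i^2}{u_i}\Bigr)
=2\lambda-\Bigl(2\lambda+\frac{g_i}{\alpha_i}\Bigr)\Bigl(1+2(s-1)\frac{\alpha_i^2}{u_i}\Bigr).
\]
So the Hessian equals $A+xC$, where $A$ and $C$ have entries in $\cN$, and $C$ is diagonal with the following entries:
\[
\begin{array}{c|cc}
 & \alpha_i=0 & \alpha_i\neq0\\ \hline
x=s & 2\eps & -2g_i\alpha_i/u_i\\
x=\lambda & 2 & -4(s-1)\alpha_i^2/u_i
\end{array}
\]
All of these are nonzero; for the upper right entry, use \eqref{eq:smoothcrit} with $\lambda=0$. Thus $\det(A+xC)$ is a polynomial in $x$ over $\cN$ with nonzero leading coefficient. By Step 2 it does not vanish. This contradiction proves (a) and (c).

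\medskip
By (a), the definable set of exceptional pairs $(\eps,p)$ has dimension at most one. Only finitely many of its fibers over the $p$-axis can then be infinite, which is (b). The bounds follow from uniform finiteness in definable families.
\end{proof}

\section{The standard Lp regularizer}
\label{s:relu}

We now treat critical points that lie on kinks or have vanishing coordinates. The hypothesis below holds for every circuit without $\max$ gates. It also holds for ReLU networks with convolutions, skip connections, pooling and normalization, under the square, hinge or cross-entropy loss.

\begin{theorem}
\label{thm:relu}
Let $L$ be a network function with algebraic kinks and let $\eps>0$. For all but finitely many $p\in(1,2)$, every critical point of $L+\eps B_p$ satisfies a linear error bound.
\end{theorem}

For a critical point $\alpha\in\bR^d$ of $L+\eps B_p$, let $k_\alpha\subset\bR$ be the field generated over $\bQ$ by $\eps$, the numbers $\alpha_i$ and $|\alpha_i|^p$, and all Taylor coefficients at $\alpha$ of the active branches.

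\begin{lemma}
\label{lem:real}
For all but countably many $p>1$, the number $p$ is transcendental over $k_\alpha$ for every critical point $\alpha$ of $L+\eps B_p$.
\end{lemma}

\begin{proof}
Fix a set of branches, a finite list $a=a(\alpha,p)$ of the corresponding generators, and a rational polynomial $Q$. Consider the set of $p$ for which there is a critical point $\alpha$ at which these branches are active, $Q(a,X)$ is a nonzero polynomial in $X$, and $Q(a,p)=0$. There are countably many such sets, so it suffices to show that each is finite.

Suppose that one is infinite. Since it is definable, we obtain a nonconstant germ $s=p$ and an arc $\alpha$ of critical points such that $s$ is algebraic over $\cN(v)$, in the notation \eqref{eq:cases}. By Proposition \ref{prop:key}(b), we reach a contradiction once we verify \eqref{eq:star}.

Write $L=\zeta\circ f$, where $f=(f_j)$ lists the nodes that involve no transcendental gate, and $\zeta$ has no $\max$ gates. Every derivation obeys the chain rule for sums, products, reciprocals and square roots. So every active branch satisfies
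\[
\sum_i\frac{\partial L_b}{\partial\alpha_i}(\alpha)\,\dd\alpha_i
=\sum_j\frac{\partial\zeta}{\partial f_j}(f(\alpha))\,\dd(f_j(\alpha))
\qquad\text{in }\Omega.
\]
The right side does not depend on $b$. Since $\alpha$ is critical, a convex combination of the left sides equals $-\eps\sum_iv_i\,\dd u_i/u_i$. This is \eqref{eq:star}.
\end{proof}

We will also use a theorem of Miller \cite{miller}. The structure $\bR_{\mathrm{an}}^\bR$, generated by the restricted analytic functions and all real powers, is o-minimal. Each germ at $r=0^+$ that is definable in it has the form $r^{a_0}F(r^{a_1},\ldots,r^{a_n})$, with $F$ a convergent power series and $a_1,\ldots,a_n>0$. We regard such a germ as a formal series $\sum_ec_er^e$ with real coefficients and finitely many exponents below any given bound. Its \emph{order} is its least exponent.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
The set of exceptional $p$ is definable, so it suffices to show that it is countable. Let $p\in(1,2)$ satisfy the conclusion of Lemma \ref{lem:real}, and suppose that the error bound fails at a critical point $\alpha$.

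\medskip
\noindent{\bf Step 1:} {\it We expand along a curve on which the error bound fails.}
\medskip

\noindent
Near $\alpha$, the branches active at $\alpha$, the sets where they are active, and $B_p$ are definable in $\bR_{\mathrm{an}}^\bR$. Definable choice in that structure gives a curve $\beta(r)=\alpha+x(r)$ with $0\neq x(r)\to0$, and vectors $g(r)\in\cD L(\beta(r))$, such that
\[
g+\eps\nabla B_p(\beta)=o(\|x\|).
\]
We choose the coefficients that express $g$ as a convex combination definably as well.

Let $I\coloneqq\{i\mid\alpha_i\neq0\}$. The entries of $w\coloneqq\eps\nabla B_p(\alpha)$ lie in $k_\alpha$, and so do the positive numbers $\gamma_i\coloneqq\eps|\alpha_i|^{p-2}$ for $i\in I$. Put
\[
H\coloneqq L(\beta)-L(\alpha)+\langle w,x\rangle,\qquad G\coloneqq g+w.
\]
Then
\begin{align}
\label{eq:G}
G_i=\begin{cases}
-(p-1)\gamma_ix_i+o(\|x\|), & i\in I,\\
-\eps\sgn(x_i)|x_i|^{p-1}+o(\|x\|), & i\notin I.
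\end{cases}
\end{align}
Let $a>0$ be the order of $\sum_{i\in I}x_i^2+\sum_{i\notin I}|x_i|^p$. There is a nonzero vector $\xi\in\bR^d$ with
\[
x_i=(\xi_i+o(1))\,r^{a/2}\quad(i\in I),
\qquad
x_i=(\xi_i+o(1))\,r^{a/p}\quad(i\notin I).
\]
Since $p<2$, every $x_i$ has order at least $a/2$.

\medskip
\noindent{\bf Step 2:} {\it We derive an identity for the coefficient $H_a$ of $r^a$ in $H$.}
\medskip

\noindent
Let $\partial\colon\bR\to\bR$ be a derivation of the field $\bR$ that kills $k_\alpha$, and let $\phi\colon\bR\to\bR$ be $\bQ$-linear. The formula
\[
\delta\Bigl(\sum_ec_er^e\Bigr)\coloneqq\sum_e\bigl(\partial c_e+\phi(e)c_e\bigr)r^e
\]
defines a derivation on formal series that does not lower orders. It therefore obeys the chain rule when series of positive order are substituted into a power series with coefficients in $k_\alpha$.

For each branch active along $\beta$, we have $H=L_b(\alpha+x)-L_b(\alpha)+\langle w,x\rangle$, which is such a power series in $x$. Hence $\delta H=\langle\nabla L_b(\beta)+w,\delta x\rangle$. Averaging over branches gives $\delta H=\langle G,\delta x\rangle$. The error terms in \eqref{eq:G} contribute $o(r^a)$ to this. Comparing coefficients of $r^a$, we find
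\begin{align}
\label{eq:lead}
\partial H_a+\phi(a)H_a
={}&-(p-1)\sum_{i\in I}\gamma_i\xi_i\bigl(\partial\xi_i+\tfrac12\phi(a)\xi_i\bigr)\\
&-\eps\sum_{i\notin I}\sgn(\xi_i)|\xi_i|^{p-1}\bigl(\partial\xi_i+\phi(a/p)\xi_i\bigr).\nonumber
\end{align}

\medskip
\noindent{\bf Step 3:} {\it Three choices of $(\partial,\phi)$ give a contradiction.}
\medskip

\noindent
First take $\partial=0$, $\phi(a)=0$ and $\phi(a/p)=1$, which is possible because $p$ is irrational. Then \eqref{eq:lead} says that $\sum_{i\notin I}|\xi_i|^p=0$. So $\xi$ is supported on $I$, and $S\coloneqq\sum_{i\in I}\gamma_i\xi_i^2$ is positive.

Next take $\partial=0$ and $\phi(a)=1$. This gives
\begin{align}
\label{eq:Ha}
H_a=-\tfrac12(p-1)S.
\end{align}

Finally take $\phi=0$ and $\partial p=1$, which is possible because $p$ is transcendental over $k_\alpha$. Then \eqref{eq:lead} gives $\partial H_a=-\frac12(p-1)\partial S$. On the other hand, \eqref{eq:Ha} gives $\partial H_a=-\frac12S-\frac12(p-1)\partial S$. So $S=0$, a contradiction.
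\end{proof}

\section{Consequences for training}
\label{s:training}

The stochastic subgradient method for a locally Lipschitz function $F$ is the iteration
\[
\alpha^{k+1}=\alpha^k-\tau_k(g^k+\nu^k),
\]
where $g^k$ is a Clarke subgradient of $F$ at $\alpha^k$. We make the standing assumptions of \cite[Assumption C]{DDKL}. The steps satisfy $\tau_k\geq0$, $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. The iterates are almost surely bounded. Given the past, the noise $\nu^k$ has mean zero, and its second moment is at most a function of $\alpha^k$ that is bounded on bounded sets.

\begin{corollary}
Let $L\geq0$ be a network function defined on $\bR^d$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] If $p>1$ lies outside the finite set $P$ of Theorem \ref{thm:finite}, then the iterates of the stochastic subgradient method for $L+\eps R_p$ or $L+\eps B_p$ converge almost surely to a single critical point.
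\item[(b)] Suppose that $L$ is smooth. For all but finitely many $p>1$, every trajectory of the negative gradient flow of $L+\eps R_p$ converges exponentially fast, and for almost every initial point the limit is a strict local minimum.
\item[(c)] Suppose that $L$ has algebraic kinks. For all but finitely many $p\in(1,2)$, the function $L+\eps B_p$ grows at least quadratically near each of its local minima.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For definable locally Lipschitz functions, Davis--Drusvyatskiy--Kakade--Lee prove that almost surely every limit point is Clarke critical and $\|\alpha^{k+1}-\alpha^k\|\to0$ \cite[Lemmas 3.3 and 4.1, Theorem 4.2, and \S5]{DDKL}. The set of limit points is therefore nonempty and connected. It is finite by Theorem \ref{thm:finite}.

(b) The function is coercive, and it is Morse by Theorem \ref{thm:morse}. So each trajectory converges to one of finitely many hyperbolic equilibria. Both claims now follow from the stable manifold theorem.

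(c) Let $\alpha$ be a local minimum of $F=L+\eps B_p$ that satisfies \eqref{eq:EB}. Suppose that $\rho\coloneqq\|\beta-\alpha\|$ is small and that $F(\beta)-F(\alpha)<\kappa\rho^2$. Ekeland's variational principle gives a point within $\rho/2$ of $\beta$ with a Clarke subgradient of norm at most $2\kappa\rho$. That point is at distance at least $\rho/2$ from $\alpha$, so $\kappa\geq c/4$.
\end{proof}

\section{Conclusion}

For any smooth network, data set and regularization strength, the exponents $p$ at which $R_p$ fails to make the loss Morse form a finite set. The failure of weight decay for linear networks and for attention is thus confined, among nearby exponents, to $p=2$ itself. For ReLU networks the standard Lp regularizer gives the corresponding nonsmooth statement, and a transcendental exponent makes the critical locus finite for all networks and all data.

These results have limits. We do not decide whether $p=2$ is exceptional for a given nonlinear feedforward network, which is the subject of the conjecture in \cite{BCL}. The regularizer must act on all parameters, including biases. We give no estimate for the number of critical points or for the constant in the error bound. Finally, when a ReLU follows a softmax, we obtain finiteness everywhere but nondegeneracy only where the loss is $\cC^2$.

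\begin{openquestion}
Does Theorem \ref{thm:relu} hold without the assumption of algebraic kinks?
\end{openquestion}

\appendix

\section{An Ax--Schanuel theorem for the exponential and the error function}

The following theorem implies Proposition \ref{prop:AS}, since a linear functional on $\Omega$ can be prescribed freely on independent forms. For the forms $\eta$ alone, the statement and the argument are those of Ax \cite{ax}. The forms $\theta$ are needed only to cover GELU.

\begin{theorem}
\label{thm:AS}
Let $y$ run over representatives of a $\bQ$-basis of $\cH/\bR$, and let $z$ run over the positive nonconstant elements of $\cH$. Then the forms $\eta(y)$ and $\theta(z)$ are linearly independent over $\cH$.
\end{theorem}

We use one classical fact \cite[Proposition 4]{rosenlicht}. If $c_1,\ldots,c_n\in\bR$ are linearly independent over $\bQ$ and $\sum_jc_j\,\dd x_j/x_j+\dd x_0=0$ in $\Omega$, then all the $x_j$ are algebraic over $\bR$, and hence constant.

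\begin{proof}
{\bf Step 1:} {\it We reduce to relations with real coefficients.}
\medskip

\noindent
Let $\cL\coloneqq\iota_D\dd+\dd\iota_D$ be the Lie derivative along $D$. It satisfies $\cL(a\omega)=(Da)\omega+a\cL\omega$. Call $\omega$ \emph{horizontal} if $\cL\omega=0$. Horizontal forms that are independent over $\bR$ are independent over $\cH$. Indeed, normalize one coefficient of a shortest relation to be $1$; applying $\cL$ then shows that all its coefficients are constant.

The forms $\eta(y)$ are closed and vanish on $D$, so they are horizontal. Put
\[
\wt\theta(z)\coloneqq\theta(z)-\Phi(z)\,\eta(-z^2).
\]
Since $\dd\theta(z)=-e^{-z^2}\eta(-z^2)\wedge\dd z$, we have
\begin{align}
\label{eq:dtheta}
\dd\wt\theta(z)=\eta(-z^2)\wedge\wt\theta(z).
\end{align}
Both factors vanish on $D$, so $\wt\theta(z)$ is horizontal. It suffices to prove that the forms $\eta(y)$ and $\wt\theta(z)$ are independent over $\bR$.

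\medskip
\noindent{\bf Step 2:} {\it The forms $\eta(y)$ are independent.}
\medskip

\noindent
Take a nontrivial real relation, and expand its coefficients in a $\bQ$-basis $c_1,\ldots,c_n$ of their span. The relation becomes $\sum_jc_j\eta(y_j)=0$, with some $y_j$ nonconstant. This contradicts the fact above, applied to $x_j=e^{y_j}$ and $x_0=-\sum_jc_jy_j$.

\medskip
Let $W$ be the real span of the forms $\eta(y)$. Suppose that the theorem fails, and take a shortest relation
\[
\sum_{j=1}^na_j\wt\theta(z_j)\in W,
\]
with nonzero real $a_j$ and distinct positive nonconstant $z_j$.

\medskip
\noindent{\bf Step 3:} {\it The germs $z_j^2$ differ by constants.}
\medskip

\noindent
The forms in $W$ are closed, so \eqref{eq:dtheta} gives
\begin{align}
\label{eq:wedge}
\sum_ja_j\,\eta(-z_j^2)\wedge\wt\theta(z_j)=0.
\end{align}
Let $\phi\colon\cH/\bR\to\bR$ be $\bQ$-linear. By Steps 1 and 2, there is a derivation on which every horizontal form takes a real value, and on which $\eta(y)$ takes the value $\phi(y)$. Contracting \eqref{eq:wedge} with it gives $\sum_ja_j\phi(z_j^2)\wt\theta(z_j)\in W$. By minimality, $\phi(z_j^2)$ does not depend on $j$. Since $\phi$ was arbitrary, $z_j^2=x+c_j$ for a nonconstant germ $x$ and distinct real numbers $c_j$.

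\medskip
\noindent{\bf Step 4:} {\it We reach a contradiction.}
\medskip

\noindent
Now $\eta(-z_j^2)=\eta(-x)\neq0$ for all $j$. By \eqref{eq:wedge}, $\sum_ja_j\wt\theta(z_j)=b\,\eta(-x)$ for some $b\in\cH$, and $b$ is real because the forms are horizontal. Put $f\coloneqq e^x\bigl(b+\sum_ja_j\Phi(z_j)\bigr)$ and $a_j'\coloneqq a_je^{-c_j}$. The relation becomes
\begin{align}
\label{eq:ode}
\dd f-f\,\dd x=\sum_ja'_j\,\dd z_j=\sum_j\frac{a'_j}{2z_j}\,\dd x.
\end{align}
So $\dd f$ is a multiple of $\dd x$, and $f$ is algebraic over $\bR(x)$.

Read \eqref{eq:ode} on the compact Riemann surface with function field $\mathbb C(x,f,z_1,\ldots,z_n)$. Where $x$ is finite, $\dd x$ and the $\dd z_j$ are holomorphic. So $f$ has no pole there, since $\dd f$ would have a pole of higher order than every other term. Where $x=\infty$, we have $\dd f/\dd x=O(f/x)$ and $1/z_j\to0$, so $f$ vanishes. Hence $f=0$, and $\sum_ja'_j/z_j=0$. This is impossible, because at a point where $x=-c_1$ only the first term has a pole.
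\end{proof}

\end{document}
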